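# Entropy Functions on a Six-Dimensional Face of the Polymatroidal Region of Degree Five: Membership Is Undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** The entropy functions on all two-dimensional faces of the polymatroidal region of degree 4 are now known. We show that characterization face by face cannot be completed effectively in degree 5. We give an explicit six-dimensional face on which no algorithm decides whether a vector is an entropy function, the coordinates being given as rational combinations of logarithms of primes. This holds for finite alphabets, and also for countable alphabets with finite entropies. The face is generated by seven polymatroids that are linear over $\mathbb F_3$, so no linear information inequality excludes any of its points. The decision problem in degrees 3 and 4 is left open.

**Index terms:** entropy function, entropy region, polymatroidal region, Latin square, undecidability

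## I. Introduction

A discrete random vector $(X_i,i\in N_n)$, where $N_n=\{1,\dots,n\}$, assigns to each $A\subseteq N_n$ the number $\mathbf h(A)=H(X_A)$. We call $\mathbf h$ its *entropy function* and say that the random vector *characterizes* $\mathbf h$. The entropy functions obtained from finite alphabets form the *entropy region* $\Gamma_n^*$. If countable alphabets with finite entropies are admitted, we write $\Gamma_n^\infty$. Both regions lie in the *polymatroidal region* $\Gamma_n$, the polyhedral cone of monotone submodular functions with $\mathbf h(\emptyset)=0$. See [1] for background.

Linear information inequalities, such as that of Zhang and Yeung [3], describe only the closure $\overline{\Gamma_n^*}$. This is a convex cone [2] whose relative interior is entropic [4]. The inequalities do not settle the boundary, which is where exact independence and exact decoding place an entropy function. This leads to the problem of determining $F^*=F\cap\Gamma_n^*$ for each face $F$ of $\Gamma_n$.

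Matúš [5] and Chen and Yeung [6] solved this problem for the two-dimensional faces of $\Gamma_3$. Liu and Chen [7] found the 59 types of two-dimensional faces of $\Gamma_4$ and solved 49 of them, as a first step toward higher dimension and degree. The other ten types were settled in [8], [9], and He and Chen [10] treated two-dimensional faces spanned by matroids. The answers involve integers, number partitions and finite designs. One might therefore hope for an effective description of every face, at least when the degree is small.

The known undecidability results use many random variables. In the theorems of Li [11], [12], Kühne and Yashfe [13], and Yashfe [14], the degree grows with the input. R. Chen [15], [16] recently obtained undecidability in a fixed degree for linear information inequalities and for linear images of $\overline{\Gamma_n^*}$. Those constructions have separate random variables for the states, symbols and instructions of a universal machine, and the results concern the closure. We know of no earlier result showing that membership in $\Gamma_n^*$ is undecidable in a small degree.

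In this paper we show that five random variables suffice. We give a six-dimensional face $F$ of $\Gamma_5$ with $F\subseteq\overline{\Gamma_5^*}$. From any two-counter machine $\mathcal M$ we compute a point $\mathbf h_{\mathcal M}\in F$, whose coordinates are rational combinations of logarithms of primes, such that
$$\mathbf h_{\mathcal M}\in\Gamma_5^*\iff \mathcal M\text{ halts}.$$
If $\mathcal M$ repeats a configuration, then $\mathbf h_{\mathcal M}$ is not even in $\Gamma_5^\infty$. Hence membership in either region is undecidable for such vectors in every degree $n\ge5$. The alphabet sizes needed on $F$ have no computable bound. We do not settle degrees 3 and 4.

The starting point is the face $(\mathcal W_2^{12},U_{2,3}^{134})$ in [7, Section IV-D]. On that face a Latin square forces uniform distributions, and the remaining variable carries a number partition. On our face the partition becomes an integer array, and the proof has three parts.

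1. Two entropies can determine a large array completely. Thus the machine is stored in the coordinates of $\mathbf h$. Thakor, Chan and Grant [17] also determine a distribution by entropies, using a number of auxiliary variables that grows with the alphabet.
2. The fifth variable turns the array into linear equations between formal sums of probabilities. Such sums are familiar from the coding theory of Markov chains [18].
3. These equations are homogeneous, and the value of $H(X_1)$ supplies a constant term. The distinction is suggested by polynomial semirings, where inhomogeneous linear systems are undecidable (Narendran [19]) while related homogeneous problems are decidable (Dong [20]). We prove the version that we need.

Section II collects preliminaries. Section III describes the face and its characterizing random vectors. Section IV constructs $\mathbf h_{\mathcal M}$, and Section V proves the main theorem and its consequences.

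## II. Preliminaries

Logarithms are natural; another base only rescales all vectors. Every letter of an alphabet $\mathcal X_i$ has positive probability. A vector is *logarithmic* if its coordinates are rational linear combinations of logarithms of primes. It is given to an algorithm by the coefficients. The entropy function of a finite rational distribution is logarithmic, and two logarithmic numbers can be compared exactly.

### A. Two-counter machines

A *machine* has two counters with values in $\mathbb N=\{0,1,\dots\}$ and finitely many states, including an initial state $q_0$ and a different halting state. Each non-halting state has one of two kinds of instruction.

- It has one *increment* transition for some counter.
- It tests some counter, and has a *zero* transition, taken when the counter is zero, and a *decrement* transition, taken otherwise.

A *configuration* consists of a state and the two counter values. The run starts at $(q_0,0,0)$. The machine *cycles* if its run repeats a configuration. A machine that halts does not cycle.

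**Lemma 1.** No decidable set of machines contains every halting machine and no cycling machine.

*Proof.* The Turing machines that stop with output 0 and those that stop with output 1 cannot be separated by a decidable set [23]. By Minsky's simulation [22, Chapter 14], one can compute from a Turing machine a two-counter machine that halts in the first case. In the second case, let it alternately increment and decrement one counter forever. ∎

### B. Weight series

A *weight series* is a formal sum $A=\sum_{\omega>0}a_\omega[\omega]$ with integer coefficients and
$$\sum_\omega |a_\omega|\,\omega\,(1+|\log\omega|)<\infty .$$
Its *weights* are the $\omega$ with $a_\omega\ne0$. Only finitely many of them exceed any given positive number. The series is *finite* if it has finitely many weights. We order series coefficientwise and regard a series $A\ge0$ as a multiset of weights.

Series are multiplied by the rule $[\omega][\omega']=[\omega\omega']$, and one factor will always be finite. An integer $u$ stands for $u[1]$. The *mass* and the *entropy* of $A$ are
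$$|A|=\sum_\omega a_\omega\omega,\qquad D(A)=\sum_\omega a_\omega\omega\log\frac1\omega .$$
They are additive and satisfy
$$|AB|=|A||B|,\qquad D(AB)=D(A)|B|+|A|D(B).\tag{II.1}$$
Write $A\equiv B$ if $|A|=|B|$ and $D(A)=D(B)$. This relation is preserved by sums and by multiplication by a finite series.

Put $(\beta_1,\beta_2,\beta_3)=(5,7,11)$ and $z_j=[1/\beta_j]$. By unique factorization, $\mathbb Z[z_1,z_2,z_3]$ is an ordinary polynomial ring. Let $\mathcal O$ be the subring of those polynomials that still have integer coefficients after each of the successive substitutions $z_3=1/11$, $z_2=1/7$, $z_1=1/5$.

**Lemma 2.** If $A\in\mathcal O$ and $A\ge0$, then the multiset $A$ splits into $|A|$ groups, each of sum 1.

*Proof.* Let $\beta\ge2$ be an integer. A finite multiset of numbers $\beta^{-k}$, $k\ge0$, with integer sum splits into groups of sum 1. Indeed, as in the proof of Kraft's inequality, fill the groups in decreasing order of size. The room left in the current group is always a multiple of the current number.

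Apply this with $\beta=11$ to the coefficient of each $z_1^iz_2^j$ in $A$. It merges $A$ into the multiset $A(z_1,z_2,1/11)$. Then repeat with $\beta=7$ and $\beta=5$. ∎

### C. The function $x\log x$

Let $\eta(x)=x\log x$ and $\eta(0)=0$. The *$\eta$-sum* of a finite family of numbers is the sum of their $\eta$-values.

**Lemma 3.**

(a) $\eta(x)+\eta(y)<\eta(x+y)$ for $x,y>0$.

(b) Suppose positive integers have sum $w$, and the largest is $w-\delta$ with $\delta>0$. Let $\Delta$ be $\eta(w)$ minus their $\eta$-sum. Then
$$\delta\log\max\{2,w/\delta\}\le\Delta\le\delta(1+\log w).$$

(c) Let $f(x)=c+\sum_j\epsilon_j\eta(\alpha_jx+\gamma_j)$ be a finite sum with $\epsilon_j=\pm1$ and $\alpha_j>0$, defined where all the arguments are positive. If $f$ has arbitrarily large zeros, then $f$ vanishes identically, and $\sum_{j:\,\gamma_j/\alpha_j=\rho}\epsilon_j\alpha_j=0$ for every $\rho$.

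*Proof.* Part (a) is immediate. In (b), $\Delta=\sum e\log(w/e)$, summed over the given integers $e$. The largest contributes between $0$ and $\delta$. The others have sum $\delta$ and lie between $1$ and $\min\{\delta,w/2\}$.

In (c), Rolle's theorem gives infinitely many zeros of the rational function $f''(x)=\sum_j\epsilon_j\alpha_j/(x+\gamma_j/\alpha_j)$. Hence $f''=0$, and all its residues vanish. Then $f$ is affine with more than one zero, so $f=0$. ∎

## III. A Six-Dimensional Face of $\Gamma_5$

### A. H-representation and V-representation

We use the notation for information measures also for polymatroids. Let $F$ be the face of $\Gamma_5$ defined by
$$I(X_1;X_2)=I(X_1;X_3)=I(X_2;X_3)=0,\tag{III.1}$$
$$H(X_{12})=H(X_{13})=H(X_{25})=H(X_{35})=H(X_{N_5}),\tag{III.2}$$
$$H(X_4|X_{23})=H(X_4|X_5)=H(X_5|X_{14})=0,\tag{III.3}$$
$$I(X_2;X_5|X_4)=0.\tag{III.4}$$
As coordinates on $F$ we take
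$$a=H(X_2),\quad b=H(X_4),\quad c_j=I(X_j;X_4)\ \ (j\in N_3),\quad d=H(X_1)-H(X_2).$$

Table I lists seven linear random vectors that satisfy (III.1)–(III.4). In it, $Y$ and $Z$ are independent and uniform on $\mathbb F_3$, or on $\mathbb F_3^2$ in the last row. The polymatroid $\mathbf r_j$ is the entropy function divided by $\log3$.

**Table I. Generators of $F$**

| | $X_1$ | $X_2$ | $X_3$ | $X_4$ | $X_5$ | $(a,b,c_1,c_2,c_3,d)$ |
|---|---|---|---|---|---|---|
| $\mathbf r_0$ | $Y$ | $0$ | $0$ | $0$ | $Y$ | $(0,0,0,0,0,1)$ |
| $\mathbf r_1$ | $Z-Y$ | $Y$ | $Z$ | $0$ | $Z-Y$ | $(1,0,0,0,0,0)$ |
| $\mathbf r_2$ | $Z-Y$ | $Y$ | $Z$ | $Y+Z$ | $Y+Z$ | $(1,1,0,0,0,0)$ |
| $\mathbf r_3$ | $Z-Y$ | $Y$ | $Z$ | $Z-Y$ | $Z-Y$ | $(1,1,1,0,0,0)$ |
| $\mathbf r_4$ | $Z-Y$ | $Y$ | $Z$ | $Y$ | $(Y,Z)$ | $(1,1,0,1,0,0)$ |
| $\mathbf r_5$ | $Z-Y$ | $Y$ | $Z$ | $(Y,Z)$ | $(Y,Z)$ | $(1,2,1,1,1,0)$ |
| $\mathbf r_6$ | $Z-Y$ | $Y$ | $Z$ | $(Y_1,Z_2)$ | $(Y_1,Z_2,Y_2+Z_1)$ | $(2,2,0,1,1,0)$ |

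**Theorem 1.** The face $F$ has dimension 6 and is generated by $\mathbf r_0,\dots,\mathbf r_6$. In particular, $F\subseteq\overline{\Gamma_5^*}$.

*Proof.* Let $\mathbf h\in F$. By (III.1) and (III.2), $\mathbf h(3)=a$, and $\mathbf h$ equals $2a+d$ on every set that meets both $\{1,5\}$ and $\{2,3\}$. By (III.3), (III.4) and the definitions, the remaining values are
$$\mathbf h(23)=\mathbf h(234)=2a,\qquad \mathbf h(24)=a+b-c_2,\qquad \mathbf h(34)=a+b-c_3,$$
$$\mathbf h(14)=\mathbf h(15)=\mathbf h(145)=a+b+d-c_1,\qquad \mathbf h(5)=\mathbf h(45)=a+d+c_2 .$$
So the six coordinates determine $\mathbf h$ linearly. With $c=\min\{c_1,c_3\}$, comparing coordinates gives
$$\begin{aligned}\mathbf h={}&d\,\mathbf r_0+(a-b+c)\,\mathbf r_1+(b-c_2-\max\{c_1,c_3\})\,\mathbf r_2\\&+(c_1-c)\,\mathbf r_3+(c_2-c_3)\,\mathbf r_4+c\,\mathbf r_5+(c_3-c)\,\mathbf r_6 .\end{aligned}\tag{III.5}$$
All seven coefficients are nonnegative, because
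$$d=H(X_1|X_{23}),\qquad a-b+c_1=H(X_2|X_{14}),\qquad a-b+c_3=H(X_2|X_{34}),$$
$$b-c_1-c_2=H(X_1|X_5),\qquad b-c_2-c_3=I(X_2;X_3|X_4),\qquad c_2-c_3=I(X_3;X_5|X_4).$$
Finally, $\mathbf r_0,\dots,\mathbf r_5$ are linearly independent, and $\overline{\Gamma_5^*}$ is a convex cone. ∎

### B. Characterizing random vectors

A *$v$-array* is a matrix $e(r,t)$ of nonnegative integers with $v$ rows, each of sum $v$, and no zero column.

**Lemma 4.** Let $(X_i,i\in N_5)$ have countable alphabets and characterize a point of $F$. Then $X_2$ and $X_3$ are uniform on finite sets of the same size $v$, and $e(r,t)=v^2\Pr(X_2=r,X_4=t)$ is a $v$-array. Put
$$P=\sum_{x_1}[v\,p(x_1)],\qquad S_t=\sum_{x_5:\ p(x_5|t)>0}[p(x_5|t)]\quad(t\in\mathcal X_4).$$
Then all weights of $P$ are at most 1, $D(P)=vd$, and
$$P=\sum_{t:\ e(r,t)>0}[e(r,t)]\,S_t\qquad\text{for every row }r.\tag{III.6}$$

*Proof.* At every point of the support, (III.1)–(III.4) give
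$$p(x_{12345})=p(x_1)p(x_2)=p(x_1)p(x_3)=p(x_2,x_4)\,p(x_5|x_4).\tag{III.7}$$
So $p(x_2)=p(x_3)$ on the support. Every pair $(x_2,x_3)$ occurs, by independence. As in [6] and [7, Lemma 1], both variables are therefore uniform on sets of a common finite size $v$. Since $X_4$ is a function of $(X_2,X_3)$, the matrix $e$ is a $v$-array.

The entropies are finite, so $P$ and $S_t$ are weight series, and $D(P)=v(H(X_1)-\log v)=vd$. From $p(x_1)/v=p(x_{12345})\le p(x_2,x_3)=v^{-2}$ we get $v\,p(x_1)\le1$. This is the bound on key probabilities in perfect secrecy [21].

Fix $X_2=r$. By (III.2) and (III.4), the support matches $\mathcal X_1$ bijectively with those $x_5$ whose value $t$ of $X_4$ has $e(r,t)>0$. For matched letters, (III.7) reads $v\,p(x_1)=e(r,t)\,p(x_5|t)$. This is (III.6). ∎

Call a $v$-array *rigid* if, up to permuting rows and columns, it is the only $v$-array with its $\eta$-sum of entries and its $\eta$-sum of column sums. In Lemma 4, these two sums are
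$$v^2\bigl(2\log v-H(X_{24})\bigr)\quad\text{and}\quad v^2\bigl(2\log v-H(X_4)\bigr).\tag{III.8}$$
So a rigid array can be recovered from the entropy function. Rigidity of a given array is decidable. There are finitely many $v$-arrays, and an $\eta$-sum of positive integers $e$ is the logarithm of the integer $\prod e^e$.

## IV. Polymatroids Associated with Machines

Fix a machine $\mathcal M$. A *solution* of a system of equations will always consist of nonnegative weight series. A *monomial* is a product of nonnegative powers of $z_1,z_2,z_3$.

### A. Linear systems for a machine

We represent the counter values $(n_1,n_2)$ by $z_1^{n_1}z_2^{n_2}$. For a transition $\tau$ on counter $j$, let $(\mathrm{out}_\tau,\mathrm{in}_\tau)$ be $(1,z_j)$ for an increment, $(z_j,1)$ for a decrement, and $(1,1)$ for a zero transition.

For a positive integer $u$, the system $\Sigma_0(u)$ has unknowns $U_1,U_2,U_3$ and one unknown $T_\tau$ for each transition. It contains the inequalities
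$$U_1\le u+z_1U_1,\qquad U_2\le u+z_2U_2,\qquad U_3\le U_1+z_2U_3.\tag{IV.1}$$
It also contains $T_\tau\le U_{3-j}$ for each zero transition on counter $j$, and $T_\tau\le U_3$ for each other transition. Finally, for each non-halting state $q$ it contains
$$\sum_{\tau\text{ leaves }q}\mathrm{out}_\tau T_\tau=u\,\mathbf 1_{q=q_0}+\sum_{\tau\text{ enters }q}\mathrm{in}_\tau T_\tau .\tag{IV.2}$$
Give each inequality a slack unknown, and denote all the unknowns by $B_\lambda$. The system then has the form
$$\sum_\lambda g_{i\lambda}B_\lambda=u\,\varepsilon_i,\qquad g_{i\lambda}\in\mathbb Z[z_1,z_2],\quad\varepsilon_i\in\{0,1\}.\tag{IV.3}$$

**Lemma 5.** If $\mathcal M$ halts, then $\Sigma_0(1)$ has a solution in $\mathbb Z[z_1,z_2]$ with all coefficients 0 or 1. If $\Sigma_0(u)$ has a solution, then $\mathcal M$ does not cycle. If that solution is finite, then $\mathcal M$ halts, in at most as many steps as the solution has nonzero coefficients.

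*Proof.* Suppose $\mathcal M$ halts, with counters bounded by $L$. Put $U_j=1+z_j+\dots+z_j^L$ for $j=1,2$ and $U_3=U_1U_2$. Let $\mathrm{out}_\tau T_\tau$ be the sum of the monomials of the configurations at which the run takes $\tau$. No configuration repeats, so this is a solution in which all coefficients, including those of the slack unknowns, are 0 or 1.

Now take any solution of $\Sigma_0(u)$. If $U_1$ had a weight outside $\{5^{-k}:k\ge0\}$, there would be a largest such weight $\omega$. By (IV.1), $5\omega$ would be a larger one. Thus $U_1$ involves only monomials in $z_1$. In the same way, $U_2$ involves only monomials in $z_2$, and $U_3$ only monomials in $z_1,z_2$.

It follows that each monomial $\zeta$ of $T_\tau$ describes a legal step of $\mathcal M$, from counters $\mathrm{out}_\tau\zeta$ to counters $\mathrm{in}_\tau\zeta$. For a non-halting configuration $\kappa$, let $\phi(\kappa)\ge0$ be the coefficient of the unique step leaving $\kappa$. Then (IV.2) says
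$$\phi(\kappa)=u\,\mathbf 1_{\kappa=(q_0,0,0)}+\sum_{\kappa'\to\kappa}\phi(\kappa').$$
If $\mathcal M$ cycled, its configurations would form a finite set closed under steps. Summing over this set would give $\sum\phi\ge u+\sum\phi$, which is impossible.

By induction, $\phi\ge u$ along the run. The steps of the run therefore correspond to distinct nonzero coefficients, which proves the last assertion. ∎

The masses of a solution of $\Sigma_0(1)$ depend on the run, and we cannot compute them. The next lemma gives a homogeneous system whose masses are known in advance. A *term* is a product $\zeta A$ of a monomial and an unknown.

**Lemma 6.** From $\mathcal M$ one can compute a system $\Sigma$ with equations numbered $0,\dots,m$, a positive rational $\mu_A$ for each unknown $A$, a positive integer $\nu$, and a polynomial $\Psi\ge0$, with the following properties.

**(S1)** Equation 0 has $m+2$ sides and reads
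$$G+E=G_0=G_1=\dots=G_m .$$
Each other equation has the form $A=\zeta A'$ or $A=A'+A''$, with distinct unknowns, none of them a $G_i$. The unknowns other than the $G_i$ occur in pairwise different nonempty subsets of the equations $1,\dots,m$. Each of $G$ and $E$ occurs in at least two of these equations.

**(S2)** We have $\mu_E=1$, and each $\nu\mu_A$ is an integer. If each term $\zeta A$ is given the mass $|\zeta|\mu_A$, then all sides of equation $i$ have the same mass $\sigma_i$. Moreover, $\sigma_i<\sigma_0$ for $i\ge1$.

**(S3)** In every solution, $G_i\equiv\Psi E$ for all $i$.

**(S4)** If there is a solution with $E=u$, a positive integer, then $\mathcal M$ does not cycle. If this solution is finite, then $\mathcal M$ halts, in at most as many steps as the solution has nonzero coefficients.

**(S5)** If $\mathcal M$ halts, there is a polynomial solution with $E=1$ in which every unknown satisfies $|A|=\mu_A$, $\nu A\in\mathcal O$ and $A\le G_0$.

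*Proof.* We start with *basic* unknowns $E=P_0$, $P_1$, $P_2$, $Q_1$, $Q_2$ and $\tilde B_\lambda$. Put $f_j=1+2\beta_j^2z_j^2$, so that $|f_j|=3$. Impose
$$P_j=f_jP_{j-1}+(1-\beta_jz_j)^2Q_j\qquad(j=1,2),\tag{IV.4}$$
$$\sum_\lambda g_{i\lambda}\bigl(\tilde B_\lambda-11z_3P_2\bigr)=\varepsilon_i(1-11z_3)E\qquad\text{for all }i.\tag{IV.5}$$
Assign mass $3^j$ to $P_j$, mass $3^{j-1}$ to $Q_j$, and mass $9$ to each $\tilde B_\lambda$. These masses balance in every equation.

Expand without cancelling, and move each negative term to the other side. Each side becomes a nonempty sum of terms, with repetitions. Let $\Theta$ be 1 plus the sum of the monomials of all these terms. Add the equation
$$G=\Theta(1+11z_3)P_2,$$
and expand it as a sum of terms too.

Next introduce a new unknown for each occurrence of a term and for each partial sum of a side. This brings all equations into the two short forms of (S1). For each unknown $A$ present so far, add a new unknown $\hat A$ and the equation $\hat A=A$. Number the resulting equations $1,\dots,m$, and add equation 0. Then (S1) holds.

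The assigned masses extend to all the new unknowns. Those occurring in equations $1,\dots,m$ are at most $\mu_G=18|\Theta|=\sigma_0-1$. Choose $\nu$ so that $\nu|\zeta|$ is an integer for every monomial $\zeta$ used. This gives (S2).

By (II.1), $(1-\beta_jz_j)^2Q_j\equiv0$. Hence $P_2\equiv f_1f_2E$, and (S3) holds with
$$\Psi=1+\Theta(1+11z_3)f_1f_2 .$$

For (S4), let $\Lambda=\{5^i7^j:i,j\in\mathbb Z\}$. Restricting a series to the weights in $\Lambda$, or to those outside $\Lambda$, commutes with multiplication by $\mathbb Z[z_1,z_2]$. By (IV.4), the mass of $P_j$ outside $\Lambda$ is three times that of $P_{j-1}$. Since $P_0=u$, all weights of $P_2$ lie in $\Lambda$. So $z_3P_2$ and $z_3E$ have no weight in $\Lambda$. Restricting (IV.5) to $\Lambda$ shows that the restrictions of the $\tilde B_\lambda$ solve (IV.3). Now apply Lemma 5.

For (S5), take the 0–1 solution $B_\lambda$ of Lemma 5, and let $L\ge3$ bound its degree in each variable. Put
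$$\theta_j=(\beta_j-1)(z_j+\dots+z_j^L)+\beta_jz_j^{L+1},\qquad \pi_j=f_j+(1-\beta_jz_j)^2\theta_j .$$
Then $|\theta_j|=1$ and $|\pi_j|=3$, whatever the value of $L$. With $\beta=\beta_j$, the coefficients of $z_j^0,\dots,z_j^{L+3}$ in $\pi_j$ are
$$1,\quad\beta-1,\quad3\beta-1,\quad(\beta-1)^3,\ \dots,\ (\beta-1)^3,\quad\beta(\beta^2-3\beta+3),\quad\beta^2(\beta-3),\quad\beta^3 .$$
They are all positive, and $\theta_j\le\pi_j$. Set
$$E=1,\qquad P_j=\pi_jP_{j-1},\qquad Q_j=\theta_jP_{j-1},\qquad \tilde B_\lambda=B_\lambda+11z_3(P_2-B_\lambda).$$
Since $B_\lambda\le\pi_1\pi_2=P_2$, these polynomials are nonnegative. They satisfy (IV.4) and (IV.5), have the assigned masses, and determine the other unknowns.

Every basic unknown is at most $(1+11z_3)P_2$. By the choice of $\Theta$, every unknown is then at most $G_0$.

The ring $\mathcal O$ contains each $\beta_jz_j$ and each $\theta_j$, so it contains $P_j$ and $Q_j$. It contains $\tilde B_\lambda$ because the substitution $z_3=1/11$ turns $\tilde B_\lambda$ into $P_2$. It also contains $\nu\zeta$ for every monomial $\zeta$ used. Hence $\nu A\in\mathcal O$ for every unknown. ∎

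### B. Rigid arrays

Let $\ell_0,\dots,\ell_m$ be primes, and let $u$ be a positive multiple of $\nu\ell_0\cdots\ell_m$. Put
$$s_i=\ell_i\nu\sigma_i,\qquad s_*=u+\nu\sigma_0\sum_{i=0}^m\ell_i,\qquad k=3m+3,$$
and let $v>ks_*$. Table II defines a $v$-array $e$. Its columns are the unknowns of $\Sigma$, together with *filler* columns $R_0,\dots,R_m,R_*,J$. Entries not listed are zero.

**Table II. The array of $\Sigma$**

| Row | Entries in columns of unknowns | Filler entry |
|---|---|---|
| one for each side of equation $i$, $0\le i\le m$ | $\ell_i\nu\lvert\zeta\rvert\mu_A$ in column $A$, for each term $\zeta A$ of the side | $v-s_i$ in $R_i$ |
| the *master* row | $u$ in column $E$, and $\ell_i\nu\sigma_0$ in column $G_i$ for $0\le i\le m$ | $v-s_*$ in $R_*$ |
| $v-k$ further rows | none | $v$ in $J$ |

The $k$ rows of the first two kinds are called *special*. An entry written in the table as a multiple of $\ell_i$ has *scale* $i$, and its quotient by $\ell_i$ is its *cofactor*. By (S1) and (S2), the cofactors are positive integers depending only on $\Sigma$. Let $C$ be their sum.

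**Theorem 2.** There exist $\ell_0,\dots,\ell_m$, $u$ and $v$ as above for which $e$ is rigid.

*Proof.* First choose $\boldsymbol\ell=(\ell_0,\dots,\ell_m)$ with the following properties.

- **(P1)** The $\ell_i$ are distinct primes greater than $C$.
- **(P2)** $\mathbf w\cdot\boldsymbol\ell\ne0$ for every nonzero integer vector $\mathbf w$ with entries in $[-C,C]$.
- **(P3)** Take two families of nonzero vectors $\mathbf w\in\mathbb N^{m+1}$, each family having total coordinate sum at most $C$. If they give the same value of $\sum\eta(\mathbf w\cdot\boldsymbol\ell)$, then they give the same function $\sum\eta(\mathbf w\cdot\mathbf x)$ on $\mathbb R_{>0}^{m+1}$.

Conditions (P2) and (P3) require finitely many nonzero functions not to vanish at $\boldsymbol\ell$. Choose the primes one at a time. By Lemma 3(c), any sufficiently large next prime leaves each of these functions nonzero as a function of the remaining variables. So such an $\boldsymbol\ell$ exists.

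Next take $u$ large in terms of $\boldsymbol\ell$. Finally take a prime $v$ large in terms of $\boldsymbol\ell$ and $u$. Let $e'$ be a $v$-array with the same two $\eta$-sums as $e$.

*Step 1: the largest entry of each row.* Let the largest entries in row $r$ of $e$ and $e'$ be $v-\delta_r$ and $v-\delta'_r$. Put $S=\sum_r\delta_r$, which does not depend on $v$. By Lemma 3(b), the common $\eta$-sum of entries is at least $v\eta(v)-2S\log v$. The lower bound in that lemma then gives first $\delta'_r\le\sqrt v$ for every $r$, and next $\sum_r\delta'_r\le4S$.

Call the largest entry of each row *large*, and the other nonzero entries *small*. The nonzero $\delta'_r$ and the small entries of $e'$ range over a finite list of possibilities independent of $v$. For each possibility, equality of the $\eta$-sums of entries is an equation
$$\sum_{\delta'_r>0}\bigl(\eta(v)-\eta(v-\delta'_r)\bigr)-\sum_{\delta_r>0}\bigl(\eta(v)-\eta(v-\delta_r)\bigr)=\text{constant}.$$
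Since $v$ is large, Lemma 3(c) shows that the nonzero $\delta'_r$ and $\delta_r$ agree as multisets. Reorder the rows so that $\delta'_r=\delta_r$. The small entries of the two arrays then have the same row sums and the same $\eta$-sum.

*Step 2: the filler columns.* The $\eta$-sum of the column sums of $e$ is $\eta(v^2)-kv\log v+O(v)$. Let $v^2-\delta$ be the largest column sum of $e'$. Lemma 3(b) gives first $\delta=O(v\log v)$, and then $\delta<(k+1)v$.

The product of $w^w$ over the column sums $w$ is the same integer for both arrays. Computed from $e$, the exponent of the prime $v$ in it is $v^2-kv$. The columns of $e'$ other than the largest contribute at most $\delta$ to this exponent. So the largest column sum is a multiple of $v$ and is at most $v^2-kv$. Since $\delta<(k+1)v$, it equals $v^2-kv$.

The other columns of $e'$ have total $kv$, so they contain at most $k$ large entries. One of them with $j$ large entries has sum $jv+\gamma$, where $|\gamma|\le S$. Again there are finitely many possibilities. By Lemma 3(c), equality of the $\eta$-sums of the remaining column sums is an identity in $v$.

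The numbers $s_0,\dots,s_m,s_*$ are distinct. Let $\rho_i$ be the number of entries of $e$ in column $R_i$. Lemma 3(c) also shows that each remaining column of $e'$ with $j>0$ has sum $j(v-s_i)$ for some $i$, and that for fixed $i$ these numbers $j$ add up to $\rho_i$.

Consequently the columns of $e'$ that contain large entries have total $v^2-S$. This is the total of all large entries, so these columns contain no small entries. The $k$ large entries outside the largest column have total $kv-S$, so they are those of the special rows. Replacing each of them by the average of the nonzero entries in its column leaves their multiset unchanged. Comparing sums of squares shows that the nonzero entries within each such column are equal.

Since $\eta(j(v-s_i))=j\eta(v-s_i)+(v-s_i)\eta(j)$, the identity in $v$ now gives $\sum\eta(j)=\sum_i\eta(\rho_i)$. By Lemma 3(a), there is just one column for each $i$. Thus $e'$ has the same filler columns as $e$, and we remove them from both arrays.

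*Step 3: the entry $u$.* The remaining arrays have the same row sums and the same two $\eta$-sums, and these data do not involve $v$. In this step, constants depend only on $\Sigma$ and $\boldsymbol\ell$.

The master row has sum $u+O(1)$, and the other rows have total $O(1)$. The $\eta$-sum of the master row of $e'$ is therefore $\eta(u)+O(1)$. By Lemma 3(b), its largest entry is $u+\gamma$ with $\gamma=O(1)$. Then $\eta(u+\gamma)-\eta(u)=O(1)$, which forces the integer $\gamma$ to be zero when $u$ is large. The same comparison for column sums shows that the column containing this entry has the same sum as column $E$ of $e$. We call it the *marked* column.

Replace the entry $u$ by zero in both arrays. The row sums and the two $\eta$-sums still agree. The marked column now has no entry in the master row.

*Step 4: scales and columns.* Let $C_i$ be the sum of the cofactors of scale $i$ in $e$. By (P1), the exponent of $\ell_i$ in the product of $w^w$ over the nonzero entries $w$ is $\ell_iC_i$. An entry of $e'$ divisible by $\ell_i$ is therefore at most $\ell_iC_i$. So it is divisible neither by $\ell_i^2$ nor by another $\ell_j$, and such entries add up to $\ell_iC_i$. The total of $e'$ is $\sum_i\ell_iC_i$, so every nonzero entry of $e'$ has a unique scale and cofactor.

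Define the *profile* of a row or column as the vector in $\mathbb N^{m+1}$ of its cofactor sums at each scale. By (P2), the sum of a row or column determines its profile. In particular, corresponding rows of $e$ and $e'$ have equal profiles.

Apply (P3) to the column profiles, and differentiate twice in the direction $(1,\dots,1)$. We find that
$$\sum_{\text{column profiles }\mathbf w}\frac{\|\mathbf w\|_1^2}{\mathbf w\cdot\mathbf x}$$
is the same function for both arrays. Reciprocals of pairwise non-proportional linear forms are linearly independent. Hence, on each ray, the column profiles of $e$ and of $e'$ have the same sum.

The profile of $G_i$ has support $\{0,i\}$. Together with (S1), this shows that the column profiles of $e$ have pairwise different supports. So the column profiles of $e'$ arise by splitting those of $e$ into proportional parts. By Lemma 3(a), no proper splitting occurs. We can therefore name the columns of $e'$ by the unknowns so that the profiles agree. By (P2), the marked column is $E$.

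*Step 5: the entries and their positions.* In $e$, each column has at most one entry of each scale, with one exception. Column $G_0$ has two entries of scale 0, both with cofactor $\nu\sigma_0$, which is the most that any row allows at that scale. So for each column and scale, the entries of $e$ are the unique multiset with the largest possible $\eta$-sum. The total $\eta$-sums agree, so each column of $e'$ has the same entries as in $e$.

At a scale $i\ge1$, the two rows of equation $i$ have cofactor sum $\nu\sigma_i$, and the master row has $\nu\sigma_0>\nu\sigma_i$. The entry of $G_i$ fits only in the master row, and fills it at this scale. The entry of the left side of equation $i$ fills one of the other two rows, and the remaining entries fill the last.

At scale 0 there are $m+3$ rows, each with cofactor sum $\nu\sigma_0$. The two entries of $G_0$ and the entries of $G_1,\dots,G_m$ fill one row each, while $G$ and $E$ share the remaining row. In the master row, each column $G_i$ with $i\ge1$ already holds an entry of scale $i$, and column $E$ is zero. So the master row receives $G_0$.

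Hence $e'$ differs from $e$ only by permutations of the rows within each equation. ∎

### C. Colorings of the cyclic Latin square

Fix a rigid array $e$ from Theorem 2. Label its rows by $\mathbb Z_v$ so that the special rows are $0,s_*,\dots,(k-1)s_*$.

Split $\{0,\dots,s_*-1\}$ into a set $\mathcal K_E$ of size $u$ and sets $\mathcal K_i$ of size $\ell_i\nu\sigma_0$, for $0\le i\le m$. Choose $\mathcal K'_i\subseteq\mathcal K_i$ of size $s_i$, so that $\mathcal K'_0=\mathcal K_0$. Equation $i$ has at most one side with two terms. If it has one, split $\mathcal K'_i$ into two parts whose sizes are the entries of those terms.

For each row $r$, partition $\mathbb Z_v$ into sets $\mathcal K(r,t)$ of size $e(r,t)$ as follows.

- In a row of equation $i$, a single term receives $\mathcal K'_i$, and two terms receive its two parts.
- In the master row, $E$ receives $\mathcal K_E$ and $G_i$ receives $\mathcal K_i$.
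- In every row, the filler column receives the rest of $\mathbb Z_v$.

Let $K$ and $X_2$ be independent and uniform on $\mathbb Z_v$, and let $X_3=X_2+K$. Let the *color* $X_4$ be the column $t$ with $K\in\mathcal K(X_2,t)$. The construction has three properties.

- **(K1)** For a fixed column $t$, any two sets $\mathcal K(r,t)$ are equal or disjoint.
- **(K2)** For a filler column $t$, all nonempty sets $\mathcal K(r,t)$ are equal.
- **(K3)** If the color is an unknown, then the row is special and $K<s_*$. Hence $X_2=s_*\lfloor X_3/s_*\rfloor$.

Put
$$\xi_i=\frac{\ell_i\nu}{u},\qquad \Phi=1+\sum_{i=0}^m[\xi_i]\,\Psi .$$
Each $1/\xi_i$ is a positive integer. Define $\mathbf h_{\mathcal M}$ by (III.5), with
$$a=\log v,\quad b=H(X_4),\quad c_1=I(K;X_4),\quad c_2=I(X_2;X_4),\quad c_3=I(X_3;X_4),\quad d=\frac uv D(\Phi).\tag{IV.6}$$

**Lemma 7.** For every machine, $\mathbf h_{\mathcal M}$ is a logarithmic vector in $F$, and it can be computed from $\mathcal M$.

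*Proof.* Compute $\Sigma$, and search through the parameters of Table II until the array is rigid. Rigidity is decidable, and the search ends by Theorem 2. Make the choices of this subsection in lexicographic order. All probabilities and weights in (IV.6) are rational, so the vector is logarithmic and computable.

It remains to check that the coefficients in (III.5) are nonnegative. We have $d\ge0$, since $\Phi\ge0$ has no weight above 1. Any two of $K,X_2,X_3$ are independent and determine $X_4$. This gives $b-c_j\le a$ for all $j$, and $c_i+c_j\le b$ for $i\ne j$.

Finally, $c_2\ge c_3$ is equivalent to $H(X_3|X_4)\ge H(X_2|X_4)$. Given a filler color, $K$ and $X_2$ are independent by (K2), so their sum has at least the entropy of $X_2$. Given any other color, $X_3$ determines $X_2$ by (K3). ∎

## V. Undecidability of Entropy Functions on the Face

### A. Entropy functions and halting

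**Theorem 3.** The polymatroid $\mathbf h_{\mathcal M}\in F$ belongs to $\Gamma_5^*$ if and only if $\mathcal M$ halts. If $\mathcal M$ cycles, then $\mathbf h_{\mathcal M}\notin\Gamma_5^\infty$.

*Proof.* Let a random vector with countable alphabets characterize $\mathbf h_{\mathcal M}$. By Lemma 4 and (III.8), it has a $v$-array with the same two $\eta$-sums as $e$. By rigidity, we may relabel so that this array is $e$.

Give each unknown $A$ of $\Sigma$ the value $[u\mu_A]S_A$. For a side of equation $i$, identity (III.6) becomes
$$P=[v-s_i]S_{R_i}+[\xi_i]\sum_{\zeta A\text{ in the side}}\zeta A .$$
The first summand is the same for all sides of the equation, so these sides are equal. We have obtained a solution of $\Sigma$, and $|E|=u$.

Put $R=[v-s_*]S_{R_*}$. The master row and (S3) give
$$P=R+E+\sum_{i=0}^m[\xi_i]G_i\equiv R+\Phi E .$$
By Lemma 4, (IV.6) and (II.1),
$$uD(\Phi)=vd=D(P)=D(R)+uD(\Phi)+|\Phi|\,D(E).$$
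Both $R$ and $E$ are at most $P$, so their weights are at most 1 and their entropies are nonnegative. Hence $D(E)=0$. Every weight of $E$ is therefore 1, that is, $E=u$.

By (S4), $\mathcal M$ does not cycle. If the alphabets are finite, then the solution is finite, and $\mathcal M$ halts.

For the "if" part, suppose that $\mathcal M$ halts, and take the solution given by (S5). We subdivide each element of $\mathbb Z_v$ into finitely many *atoms* with positive weights of sum 1. For $\mathcal K\subseteq\mathbb Z_v$, write $P_{\mathcal K}$ for the multiset of weights of its atoms.

An element outside $\bigcup_i\mathcal K_i$ is left as one atom of weight 1. Each $\mathcal K_i$ has been split into at most three cells, namely $\mathcal K_i\setminus\mathcal K'_i$ and either $\mathcal K'_i$ or its two parts. To the first cell attach the polynomial $G_0$ minus the common value of the sides of equation $i$. To each other cell attach the value of its term.

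By (S5), the polynomial $W$ attached to a cell satisfies $W\ge0$ and $\nu W\in\mathcal O$, and the cell has $\ell_i\nu|W|$ elements. By Lemma 2, we can distribute the multiset $\ell_i\nu W$ among these elements so that each receives total weight 1. Then cut each weight into $1/\xi_i$ equal atoms. The atoms of the cell now form the multiset $u[\xi_i]W$.

It follows that $P_{\mathcal K(r,A)}=u[\xi_i]\zeta A$ for each term $\zeta A$ in a row $r$ of equation $i$. In the master row, $P_{\mathcal K_i}=u[\xi_i]G_i$ and $P_{\mathcal K_E}=uE$. In all these cases,
$$P_{\mathcal K(r,A)}=[e(r,A)]\,S_A,\qquad\text{where}\quad S_A=u\Bigl[\frac1{u\mu_A}\Bigr]A .$$
By (K2), for a filler column $t$ we likewise have $P_{\mathcal K(r,t)}=[e(r,t)]S_t$ whenever $e(r,t)>0$, with $S_t$ independent of $r$.

Each $S_t$ has mass 1, so it lists the probabilities of a distribution on a finite set $\mathcal W_t$. For each column $t$ and each distinct nonempty set $\mathcal K(r,t)$, fix a bijection from its atoms to $\mathcal W_t$ that carries normalized weights to these probabilities.

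Let $X_1$ be a random atom, chosen with probability equal to its weight divided by $v$. Let $K\in\mathbb Z_v$ be the element containing it, so that $K$ is uniform. Take $X_2$ uniform and independent of $X_1$, and define $X_3,X_4$ as in Section IV-C. Let $X_5$ consist of $X_4$ and the image of $X_1$ under the bijection for $\mathcal K(X_2,X_4)$. We check the equalities defining $F$.

- (III.1) holds because $K$ is uniform and $X_2$ is uniform and independent of $X_1$.
- For (III.2), each of $(X_1,X_2)$ and $(X_1,X_3)$ determines everything. The pair $(X_2,X_5)$ identifies the bijection, and hence $X_1$. For $(X_3,X_5)$, a filler color lets $X_5$ determine $X_1$ by (K2), and any other color lets $X_3$ determine $X_2$ by (K3).
- For (III.3), $X_4$ is a function of $(X_2,X_3)$ and of $X_5$. By (K1), $(X_1,X_4)$ identifies the set $\mathcal K(X_2,X_4)$, and hence $X_5$.
- For (III.4), the distribution of $X_5$ given $(X_2,X_4)=(r,t)$ depends only on $t$.

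So the entropy function lies in $F$. The color depends on $X_1$ only through $K$, so the coordinates $a,b,c_1,c_2,c_3$ are those in (IV.6). Finally, by (S3),
$$P_{\mathbb Z_v}=(v-s_*)+u+\sum_{i=0}^mu[\xi_i]G_i\equiv(v-s_*)+u\Phi .$$
Thus $vd=uD(\Phi)$ by Lemma 4, and the entropy function is $\mathbf h_{\mathcal M}$. ∎

### B. Consequences for the characterization of faces

**Corollary 1.** For every $n\ge5$, no algorithm decides whether a logarithmic vector belongs to $\Gamma_n^*$, and none decides whether it belongs to $\Gamma_n^\infty$. For $n=5$, both statements remain true when the input is restricted to $F$.

*Proof.* For $n=5$, by Lemma 7 and Theorem 3, either algorithm would accept $\mathbf h_{\mathcal M}$ for every halting machine and reject it for every cycling machine. This contradicts Lemma 1. For $n>5$, append $n-5$ variables of entropy zero. ∎

**Corollary 2.** There is no computable function $f$ on logarithmic vectors such that every logarithmic $\mathbf h\in F^*$ has a characterizing random vector with $|\mathcal X_1|\le f(\mathbf h)$.

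*Proof.* In the first part of the proof of Theorem 3, each unknown has at most $|\mathcal X_1|$ nonzero coefficients, by (III.6). By (S4), a halting machine would then stop within $f(\mathbf h_{\mathcal M})$ steps for each unknown of $\Sigma$. This computable bound on the total running time would decide halting. ∎

**Corollary 3.** The logarithmic vectors in $F\setminus F^*$ are not recursively enumerable.

*Proof.* Otherwise Theorem 3 would make the non-halting machines recursively enumerable. ∎

On the two-dimensional faces treated in [5]–[7], non-entropic points are excluded by linear and piecewise linear inequalities, integrality conditions and partition conditions. By Corollary 3, no recursively enumerable list of necessary conditions excludes all non-entropic logarithmic points of $F$, as long as each violation can be verified by a finite computation.
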